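# A Short Proof of the Metric Characterizations of Strong Levitin-Polyak Well-Posedness for Generalized Quasi-Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Wong characterized the strong Levitin-Polyak well-posedness of generalized quasi-variational inclusion problems in complete metric spaces by the diameter and by the measure of noncompactness of the approximating solution sets. We give a short, self-contained proof of both characterizations. It uses one passage to the limit, and needs neither closedness of these sets, nor the Hausdorff distance, nor Kuratowski's intersection theorem. The constraint mapping, originally assumed continuous and compact-valued, need only be closed and lower semicontinuous; the other hypotheses are unchanged. We also recover the remaining well-posedness theorems of these authors and their applications to equilibrium problems.

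2010 *Mathematics Subject Classification*: 49J40, 49K40, 90C31.

*Key words and phrases*: Quasi-variational inclusion, Levitin-Polyak well-posedness, Approximating solution set, Measure of noncompactness, Equilibrium problem.

## 1. Introduction

A problem is well-posed when its approximate solutions are forced to approach exact ones. For minimization this idea is due to Tykhonov [11], and Levitin and Polyak [7] adapted it to approximate solutions that may violate the constraints. Tests for well-posedness in terms of the size of the sets of approximate solutions go back to Furi and Vignoli [5]; see also [4].

The theory has since been carried over to quasivariational inequalities by Lignola [8], to inclusion and disclusion problems by Lin and Chuang [9], to bilevel equilibrium problems by Anh et al. [1], and to variational-hemivariational inequalities by Sofonea and Xiao [10]. Generalized quasi-variational inclusion problems, abbreviated (GQVIP), are treated in [12, 13, 14].

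Our subject is the main result of Wang, Huang and Wong [14, Theorems 3.1 and 3.2]. Under completeness and continuity assumptions, it says that (GQVIP) is strongly Levitin-Polyak (LP) well-posed exactly when its approximating solution sets $\Omega(\varepsilon)$ are nonempty and their diameters tend to zero. For well-posedness in the generalized sense, Kuratowski's measure of noncompactness replaces the diameter. Their proof of the latter statement shows that every $\Omega(\varepsilon)$ is closed, identifies the intersection of these sets, and applies Kuratowski's intersection theorem [6]. In both directions it passes through Hausdorff convergence to the solution set. The more recent proofs for split problems by Dey et al. [3, Theorem 3.10] and by Dey and Reich [2, Theorem 7] follow the same plan.

We show that these intermediate steps can be omitted. The only fact about the data that matters is that a limit of an approximating sequence is a solution. Once this is known, one direction of the noncompactness criterion follows from the pigeonhole principle, the other from choosing a separated sequence, and the diameter criterion follows in a few lines. The entire argument is Lemma 3.1 and the proof of Theorem 3.1 below. It applies to any closed, lower semicontinuous constraint mapping, and Example 3.1 shows that the sets $\Omega(\varepsilon)$ may then all fail to be closed.

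The individual devices are classical. The pigeonhole and separation arguments come from the textbook proof that a metric space is compact if and only if it is complete and totally bounded. Passing to the limit along an approximating sequence is the usual way to prove the diameter criterion [2, 10, 14], and hypotheses of closedness and lower semicontinuity are familiar from quasivariational inequalities [8]. What we contribute is the direct derivation of all the criteria for (GQVIP) from this one limit passage.

## 2. Preliminaries

**Definition 2.1.** A multivalued mapping $\Phi:P\multimap Q$ between topological spaces is

(i) *upper semicontinuous* (u.s.c.) if $\{p:\Phi(p)\subseteq V\}$ is open for every open $V\subseteq Q$;

(ii) *lower semicontinuous* (l.s.c.) if $\{p:\Phi(p)\cap V\ne\emptyset\}$ is open for every open $V\subseteq Q$;

(iii) *continuous* if it has both properties;

(iv) *closed* if its graph $\operatorname{Gr}\Phi$ is closed in $P\times Q$.

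In a metric space $(E,d)$ we write $B(a,r)$ for the closed ball, and we put $d(a,\emptyset)=\inf\emptyset=+\infty$. As in [14], finite dimensionality of $E$ will enter only through the compactness of closed bounded sets, and the reader may take this as its definition.

**Definition 2.2.** ([6]) The *Kuratowski measure of noncompactness* $\mu(A)$ of $A\subseteq E$ is the infimum of all $r>0$ such that finitely many sets of diameter less than $r$ cover $A$.

Thus $\mu$ is monotone, $\mu(A)\le\operatorname{diam}A$, and $\mu(A)\le 2r$ if finitely many balls of radius $r$ cover $A$.

## 3. Strong LP Well-posedness for (GQVIP)

The setting is that of [14]. We are given nonempty closed sets $X_0\subseteq X$ in a metric space $(E,d)$, a nonempty closed set $Y$ in a Hausdorff topological vector space, a Hausdorff topological vector space $Z$, a continuous mapping $e:X\to Z$, and multivalued mappings
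$$K:X\multimap X,\qquad T:X\multimap Y,\qquad G:X\times Y\times X\multimap Z.$$

**(GQVIP):** Find $x\in X_0$ with $x\in K(x)$ for which some $y\in T(x)$ satisfies $0\in G(x,y,u)$ for all $u\in K(x)$.

Let $S$ be the set of solutions. For $\varepsilon>0$, the *approximating solution set* $\Omega(\varepsilon)$ consists of those $x\in X$ for which $d(x,X_0)\le\varepsilon$, $d(x,K(x))\le\varepsilon$, and some $y\in T(x)$ satisfies
$$0\in G(x,y,u)+[0,\varepsilon]\,e(x)\quad\text{for all }u\in K(x).\tag{3.1}$$
These sets contain $S$ and increase with $\varepsilon$.

**Definition 3.1.** A sequence $\{x_n\}$ is *approximating* if $x_n\in\Omega(\varepsilon_n)$ for some positive numbers $\varepsilon_n\to0$.

These are exactly the weak LP approximating solution sequences of [14]. Every subsequence of an approximating sequence is approximating, as is every sequence in $S$.

**Definition 3.2.** ([14]) The problem is *strongly LP well-posed* if $S$ is a singleton to which all approximating sequences converge. It is *strongly LP well-posed in the generalized sense* if $S\neq\emptyset$ and each approximating sequence has a subsequence with a limit in $S$.

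We shall use the following hypothesis.

**(A)** $T$ is u.s.c. and compact-valued, and one of the following holds:

(a) $K$ is closed and l.s.c., and $G$ is closed;

(b) $K$ is constant with closed value, and $G(\cdot,\cdot,u)$ is closed for each $u\in X$.

**Remark 3.1.** Theorems 3.1, 3.2, 3.4 and 3.5 of [14] assume that $T$ is as in (A), that $G$ is closed, and that $K$ is continuous with compact or closed values. This is a special case of (a), because a u.s.c. closed-valued $K$ is closed. Indeed, if $u\notin K(x)$, some ball $B(u,r)$ with $r>0$ misses $K(x)$, and hence misses $K(x')$ for all $x'$ near $x$. Case (b) is the variant in [14, Remarks 3.2(ii) and 3.3(ii)].

**Lemma 3.1.** *Under* (A), *the limit of any convergent approximating sequence belongs to $S$.*

*Proof.* Let $x_n\in\Omega(\varepsilon_n)$, $\varepsilon_n\to0$ and $x_n\to x$. Let $y_n\in T(x_n)$ be the points given by (3.1). Since $X_0$ is closed, $x\in X_0$. Choose $v_n\in K(x_n)$ with $d(x_n,v_n)\le2\varepsilon_n$. Then $(x_n,v_n)\to(x,x)$, so $x\in K(x)$ because $K$ is closed.

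The sequence $\{y_n\}$ has a cluster point $y\in T(x)$. Otherwise the compact set $T(x)$ would be covered by finitely many open sets, each containing $y_n$ for only finitely many $n$. By upper semicontinuity, however, their union would contain $y_n$ for all large $n$.

Now let $u\in K(x)$. Lower semicontinuity gives $d(u,K(x_n))\to0$, so there are $u_n\in K(x_n)$ with $u_n\to u$; in case (b) take $u_n=u$. By (3.1), there are $t_n\in[0,\varepsilon_n]$ such that
$$\big(x_n,\ y_n,\ u_n,\ -t_ne(x_n)\big)\in\operatorname{Gr}G.$$
The second coordinate clusters at $y$, while the other three converge to $x$, $u$ and $0$. So $(x,y,u,0)$ is a cluster point of this sequence. Closedness of $G$, or of $G(\cdot,\cdot,u)$ in case (b), gives $0\in G(x,y,u)$. As $y$ does not depend on $u$, we have $x\in S$. ∎

By Remark 3.1, the next theorem contains Theorems 3.1 and 3.2 of [14].

**Theorem 3.1.** *Suppose that $E$ is complete and* (A) *holds. Then* (GQVIP) *is*

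(i) *strongly LP well-posed in the generalized sense if and only if every $\Omega(\varepsilon)$ is nonempty and $\mu(\Omega(\varepsilon))\to0$ as $\varepsilon\to0$;*

(ii) *strongly LP well-posed if and only if every $\Omega(\varepsilon)$ is nonempty and $\operatorname{diam}\Omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Either kind of well-posedness gives $\Omega(\varepsilon)\supseteq S\neq\emptyset$.

(i) *Necessity.* Fix $r>0$. For $n=1,2,\dots$, and for as long as possible, choose
$$x_n\in\Omega(1/n)\setminus\bigcup_{j<n}B(x_j,r).$$
The process must stop, or it would produce an approximating sequence with no convergent subsequence. If it stops at step $n$, then finitely many balls of radius $r$ cover $\Omega(1/n)$. Hence $\mu(\Omega(\varepsilon))\le2r$ for all $\varepsilon\le1/n$.

*Sufficiency.* Let $\{x_n\}$ be approximating. For each $k$, some $\Omega(\varepsilon)$ is covered by finitely many sets of diameter less than $1/k$, and it contains $x_n$ for all large $n$. The pigeonhole principle therefore gives infinite sets of indices $N_1\supseteq N_2\supseteq\cdots$ with $\operatorname{diam}\{x_n:n\in N_k\}<1/k$. Choose $n_1<n_2<\cdots$ with $n_k\in N_k$. Then $\{x_{n_k}\}$ is Cauchy, and its limit lies in $S$ by Lemma 3.1. Approximating sequences exist because each $\Omega(1/n)$ is nonempty, so this also shows that $S\ne\emptyset$.

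(ii) *Necessity.* Let $S=\{x\}$ and $r>0$. Some $\Omega(1/n)$ lies in $B(x,r)$, since otherwise points $x_n\in\Omega(1/n)\setminus B(x,r)$ would form an approximating sequence not converging to $x$. Hence $\operatorname{diam}\Omega(\varepsilon)\le2r$ for small $\varepsilon$.

*Sufficiency.* Since $\mu\le\operatorname{diam}$, part (i) provides a point $x\in S$. If $x_n\in\Omega(\varepsilon_n)$ and $\varepsilon_n\to0$, then $d(x_n,x)\le\operatorname{diam}\Omega(\varepsilon_n)\to0$. Applied to constant sequences in $S$, this also gives $S=\{x\}$. ∎

**Remark 3.2.** The proof in [14] relies on the following steps:

1. the limit passage along approximating sequences;
2. the identity $S=\bigcap_{\varepsilon>0}\Omega(\varepsilon)$;
3. the closedness of each $\Omega(\varepsilon)$;
4. the compactness of $S$ and the Hausdorff convergence of $\Omega(\varepsilon)$ to $S$;
5. an inequality between $\mu$ and the Hausdorff distance;
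6. Kuratowski's intersection theorem, followed by a nearest-point argument.

We have kept the first step and replaced the other five by the two paragraphs that prove (i). The cluster point in Lemma 3.1 also avoids extracting convergent subsequences in $Y$, whose compact subsets need not be sequentially compact.

The assumption that $K$ has compact values is used in [14] for step 3. Under (A), the conclusion of that step can be false for every $\varepsilon$, even for a well-posed problem.

**Example 3.1.** Let $E=X=X_0=L^2(\mathbb R)$, $Y=\{0\}$, $Z=\mathbb R$, $e\equiv1$, $T\equiv\{0\}$ and $G\equiv\{0\}$. Fix a nonzero continuous linear functional $f$ on $E$, and let $p(t)$ be the indicator function of $[t,t+1]$. Then $p$ is a continuous curve of unit vectors that tends weakly to $0$ as $|t|\to\infty$. Put
$$K(x)=\begin{cases}\big\{0,\ x+\tfrac12\|x\|\,p(1/f(x))\big\},& f(x)\ne0,\\ \{0\},& f(x)=0.\end{cases}$$
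Each point of $K(x)$ lies on a continuous selection of $K$ defined near $x$, so $K$ is l.s.c. To check that $K$ is closed, the only case needing attention is that of nonzero $u_n\in K(x_n)$ with $(x_n,u_n)\to(x,u)$ and $f(x)=0$. Here $u_n-x_n\to0$ weakly, so $u=x$. Then $\frac12\|x\|=\lim\|u_n-x_n\|=0$, and $u=0\in K(x)$. Thus (A) holds. We have
$$\Omega(\varepsilon)=B(0,\varepsilon)\cup\{x\in B(0,2\varepsilon):f(x)\ne0\},$$
which is not closed for any $\varepsilon>0$. Its diameter is $4\varepsilon$, so the problem is strongly LP well-posed by Theorem 3.1(ii).

We next recover the other theorems of [14, Section 3]. The first is [14, Theorem 3.3], which requires neither (A) nor completeness. It was not needed above, and we include the standard argument (compare [3, Theorem 3.8]).

**Theorem 3.2.** (GQVIP) *is strongly LP well-posed in the generalized sense if and only if $S$ is nonempty and compact and $\sup_{x\in\Omega(\varepsilon)}d(x,S)\to0$ as $\varepsilon\to0$.*

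*Proof.* Assume well-posedness in the generalized sense. Sequences in $S$ are approximating, so $S$ is compact. If the supremum did not tend to $0$, there would be $r>0$ and $x_n\in\Omega(1/n)$ with $d(x_n,S)>r$ for all $n$. No subsequence of $\{x_n\}$ could then converge to a point of $S$.

Conversely, for an approximating sequence $\{x_n\}$ choose $s_n\in S$ with $d(x_n,s_n)\to0$. A subsequence of $\{s_n\}$ converges in $S$, and the matching subsequence of $\{x_n\}$ has the same limit. ∎

The last theorem of this section contains [14, Theorems 3.4 and 3.5].

**Theorem 3.3.** *Suppose that $E$ is finite-dimensional,* (A) *holds, and some $\Omega(\varepsilon_0)$ is bounded. Then* (GQVIP) *is strongly LP well-posed in the generalized sense if and only if $S\neq\emptyset$, and it is strongly LP well-posed if and only if $S$ is a singleton.*

*Proof.* Necessity holds by definition. An approximating sequence eventually lies in $\Omega(\varepsilon_0)$, so it has a convergent subsequence, whose limit is in $S$ by Lemma 3.1. This proves the first assertion. If $S=\{x\}$, then every subsequence of an approximating sequence has a further subsequence converging to $x$, so the whole sequence converges to $x$. ∎

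## 4. Applications

The three equilibrium problems of [14, Section 4] arise by replacing the relation $0\in G(x,y,u)$ in (GQVIP) with another relation. Their approximating solution sets arise by replacing the relation in (3.1) with a relaxed form of it. Approximating sequences and LP well-posedness are then defined as in Definitions 3.1 and 3.2.

Following [14], we write each problem as a (GQVIP). In each case $G$ will satisfy
$$G(x,y,u)-te(x)\subseteq G(x,y,u)\quad\text{for all }t\ge0.\tag{4.1}$$
The relation in (3.1) is then equivalent to $-\varepsilon e(x)\in G(x,y,u)$, and this will be exactly the relaxed relation. Hence the solutions and approximating solution sets of the two problems agree, and Theorem 3.2 carries over at once.

**Throughout this section, $T$ is u.s.c. and compact-valued, and $K$ is closed and l.s.c.** To obtain (A), it remains only to check that $G$ is closed. We say that *the criteria of Section 3 apply* to a problem if the conclusions of Theorems 3.1 and 3.3 hold for it under the respective remaining assumptions. These are completeness of $E$ for Theorem 3.1, and finite dimensionality of $E$ with boundedness of some approximating solution set for Theorem 3.3.

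### 4.1. Scalar equilibrium problems

Let $g:X\times Y\times X\to\mathbb R$. Problem (EP) has the relation $g(x,y,u)\ge0$, relaxed to $g(x,y,u)+\varepsilon\ge0$.

**Theorem 4.1.** *If the function $g$ is upper semicontinuous, the criteria of Section 3 apply to* (EP).

*Proof.* Take $Z=\mathbb R$, $e\equiv1$ and $G(x,y,u)=(-\infty,g(x,y,u)]$. Then (4.1) holds, and $\operatorname{Gr}G$ is the hypograph of $g$, which is closed. ∎

### 4.2. Weak vector equilibrium problems

Let $H:X\times Y\times X\multimap Z$. For each $x\in X$, let $C(x)\subseteq Z$ be a proper closed convex cone with $e(x)\in\operatorname{int}C(x)$, and put $W(x)=Z\setminus(-\operatorname{int}C(x))$. Problem (WVEP) has the relation $H(x,y,u)\not\subseteq-\operatorname{int}C(x)$, relaxed by adding $\varepsilon e(x)$ to the left side.

**Theorem 4.2.** *If $H$ is u.s.c. and compact-valued and $W$ is closed, the criteria of Section 3 apply to* (WVEP).

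*Proof.* Take $G(x,y,u)=\{z:(H(x,y,u)-z)\cap W(x)\ne\emptyset\}$. Since $W(x)+te(x)\subseteq W(x)$ for $t\geq 0$, (4.1) holds.

Suppose that $z\notin G(x,y,u)$. The open set $\{(x',h',z'):h'-z'\notin W(x')\}$ contains $\{x\}\times H(x,y,u)\times\{z\}$. By compactness, it contains a product $U\times V\times N$ of open neighborhoods of the three factors. By upper semicontinuity, $H(x',y',u')\subseteq V$ for $(x',y',u')$ near $(x,y,u)$. Thus a neighborhood of $(x,y,u,z)$ misses $\operatorname{Gr}G$, and $G$ is closed. ∎

### 4.3. Strong vector equilibrium problems

Let $H:X\times Y\times X\multimap Z$, and let each $C(x)$ be a proper closed convex cone with $e(x)\in C(x)$. Problem (SVEP) has the relation $H(x,y,u)\subseteq C(x)$, again relaxed by adding $\varepsilon e(x)$ to the left side.

**Theorem 4.3.** *If $H$ is l.s.c. and the mapping $C$ is closed, the criteria of Section 3 apply to* (SVEP).

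*Proof.* Take $G(x,y,u)=\{z:H(x,y,u)-z\subseteq C(x)\}$. Since $C(x)+te(x)\subseteq C(x)$ for $t\geq 0$, (4.1) holds.

If $z\notin G(x,y,u)$, choose $h\in H(x,y,u)$ with $h-z\notin C(x)$. As $C$ is closed, there are open neighborhoods $U,V,N$ of $x,h,z$ such that $h'-z'\notin C(x')$ on $U\times V\times N$. By lower semicontinuity, $H(x',y',u')$ meets $V$ for $(x',y',u')$ near $(x,y,u)$. Thus a neighborhood of $(x,y,u,z)$ misses $\operatorname{Gr}G$, and $G$ is closed. ∎

**Remark 4.1.** Together with Theorem 3.2, these results contain Theorems 4.1–4.15 of [14]. If $K$ is constant with closed value, the semicontinuity of $g$ or $H$ is needed only in $(x,y)$, since the same proofs with $u$ held fixed verify case (b) of (A).
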